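\documentclass[reqno,11pt]{amsart}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1.3in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\alph*)}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\clr}{\operatorname{clr}}
\newcommand{\jmp}{\operatorname{jmp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\Viab}{\operatorname{Viab}}
\newcommand{\Capt}{\mathcal{C}}
\newcommand{\Tube}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title[Removable and Persistent Discontinuities]{Removable and Persistent Discontinuities in Clearance}
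\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Control theory, Minimal time function, Discontinuous value function, Viability, Stability}
\subjclass[2020]{93B03, 49N60, 93C10, 49K40}

\begin{document}

\begin{abstract}
We study when the discontinuities of a clearance (or minimum time) function survive small perturbations, for Lipschitz control systems with convex velocity sets and with no controllability assumption. For an obstacle with compact Lipschitz boundary we obtain a complete answer. Suppose that every trajectory which hits the obstacle can be continued inside it, either to an interior point or forever. Then, after an arbitrarily small change of the dynamics and an arbitrarily small enlargement of the obstacle, clearance is continuous in free space, and locally Lipschitz there wherever it is finite. Otherwise, every nearby system and obstacle has a jump of clearance in free space, with a uniform lower bound on its height.

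For arbitrary closed obstacles we prove a corresponding dichotomy, in which the removal leaves the dynamics unchanged, provided that no trajectory stays forever among the discontinuities of clearance on the obstacle's boundary. Under the same proviso, a closed set is a limit of targets with everywhere continuous minimum time function if and only if it is viable.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the stability of discontinuities in clearance, the least time in which a control system can be driven into a closed obstacle. We ask when such discontinuities can be removed by an arbitrarily small change of the data, and when they are present for all nearby data.

The question is suggested by the work of Armstrong, Denny and LeCrone \cite{ADL22}, who studied these discontinuities with a view to robot motion planning. They showed that discontinuities in free space propagate along optimal trajectories to the obstacle. They also gave sufficient conditions for a boundary point to generate them, and observed that these conditions are not necessary. In their Example 4.3, a corner produces a discontinuity while a slanted wall does not. A planner knows neither its obstacles nor its dynamics exactly, and is usually free to pad an obstacle. One would therefore like to know which obstacles can be repaired by some version of slanting the walls, and which discontinuities a planner has to accept.

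Results on the continuity of minimum time functions concern, for the most part, a fixed system and a fixed target. Lipschitz continuity up to the target is characterized by the Petrov condition \cite{V97,WZ98}, and higher order conditions are sufficient for continuity \cite{KQ01}. For the fine structure of value functions that are continuous but not Lipschitz, see \cite{CMN24,CNN12}. Continuity up to the target is too much to ask in the situations of \cite{ADL22}, where some parts of the boundary can only be left. The issue there is continuity in free space. Discontinuous value functions have been characterized by viscosity and viability methods \cite{BP87,CQS97}. Their discontinuities are related to the barriers of Isaacs \cite{I65}, whose regularity is studied in \cite{C97,LR06}. For a single vector field, eliminating tangencies so that hitting times become continuous is part of the construction of isolating blocks \cite{CE71}, although a block need not be close to the set from which it is built. We know of no earlier necessary and sufficient condition for discontinuities of clearance to survive perturbation.

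The paper is arranged as follows. Section \ref{sec:def} fixes the setting and introduces \emph{glancing collisions}. Roughly, these are trajectories that hit the obstacle and cannot remain in it forever, while some neighboring states cannot hit the obstacle without first moving away from it.

In Section \ref{sec:glancing} we prove that one glancing collision, with any closed obstacle, forces a jump of definite height for every nearby system and obstacle (Theorem \ref{thm:persist}). The proof starts from the connectedness argument of \cite[Theorem 5.12]{ADL22}. We repeat that argument along a moving path, and need no assumption on the direction of the velocities or on the topology of free space.

Section \ref{sec:removal} goes in the opposite direction. Small jumps can always be removed by a correspondingly small enlargement of the obstacle (Theorem \ref{thm:small}). Under a non--trapping hypothesis, jumps of any size can be removed by arbitrarily small enlargements exactly when there is no glancing collision (Theorem \ref{thm:closed}). Under the same hypothesis, continuity up to the obstacle can be arranged exactly when the obstacle is viable (Theorem \ref{thm:viable}). The enlargements are made of widening tubes around trajectories, in the manner of the patches of Ancona and Bressan \cite{AB99}.

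Section \ref{sec:lip} contains the main result, Theorem \ref{thm:main}, which treats obstacles with compact Lipschitz boundary and needs no non--trapping hypothesis. Discontinuities survive all small perturbations of the system and the obstacle if and only if some collision cannot be continued inside the obstacle, either to an interior point or forever. When they do not survive, a small perturbation makes clearance locally Lipschitz on the part of free space where it is finite. The section ends with examples.

\section{Definitions and Assumptions}\label{sec:def}

\subsection{General Setting}
We consider the system $\dot x=f(x,u)$ in $\RR^n$, with measurable controls taking values in a compact metric space $U$.

\begin{ass}[Standing Hypotheses]\label{ass:standing}
The map $f:\RR^n\times U\to\RR^n$ is continuous. Uniformly in $u$, it is locally Lipschitz in $x$ and has at most linear growth. Each set $F(x):=f(x,U)$ is convex.
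\end{ass}

Every multifunction satisfying the hypotheses of \cite{ADL22} has such a parametrization \cite[Chapter 9]{AF90}. We write $\Phi^u_t(x)$ for the state reached from $x$ at time $t$ under the control $u$, and $h_F(x,\xi):=\min_{v\in F(x)}\langle v,\xi\rangle$ for the minimal Hamiltonian.

An {\bf obstacle} is a nonempty closed set $O\subset\RR^n$. Its complement is {\bf free space}, and points of the complement are called free. The {\bf clearance} is
\[
 \clr(x):=\inf\{t\ge0:\Phi^u_t(x)\in O\text{ for some control }u\}\in[0,\infty].
\]
On free space this is the clearance of \cite{ADL22} with running cost $1$. A locally Lipschitz running cost $\psi(x)$ with a positive lower bound reduces to this case on dividing $f$ by $\psi$. Clearances belonging to other systems or obstacles carry the corresponding primes or indices.

For a closed set $K$, let $\Viab(K)$ be the set of points from which some trajectory stays in $K$ for all $t\ge0$. The set $K$ is {\bf viable} if $\Viab(K)=K$. We use the following standard facts freely; see \cite{A91,CLSW98,WZ98}.

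\begin{proposition}\label{prop:standard}\mbox{}
\begin{enumerate}
\item Trajectories of bounded duration starting in a bounded set remain in a bounded set. On bounded sets and for bounded $t$, the maps $\Phi^u_t$ are Lipschitz uniformly in $u$.
\item A sequence of trajectories with convergent initial points has a subsequence converging locally uniformly to a trajectory.
\item The function $\clr$ is lower semicontinuous, and the infimum defining it is attained when finite. Moreover $\clr(x)\le t+\clr(\Phi^u_t(x))$, with equality along an optimal trajectory until it reaches $O$.
\item If $K$ is closed, then so is $\Viab(K)$. From each point of $K\setminus\Viab(K)$ there is a longest trajectory in $K$, possibly of duration zero.
\end{enumerate}
\end{proposition}

\begin{definition}
The {\bf jump} of clearance at $x\in\RR^n$ is
\[
 \jmp(x):=\lim_{r\to0^+}\ \sup_{B_r(x)}\clr\ -\ \clr(x)
\]
if $\clr(x)<\infty$, and is $0$ otherwise. We put
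\[
 D:=\{y\in O:\jmp(y)>0\}\subset\partial O.
\]
A clearance function is {\bf regular} on an open set if it is continuous there as a map into $[0,\infty]$, and locally Lipschitz on the part of that set where it is finite.
\end{definition}

By lower semicontinuity, $\clr$ is discontinuous exactly where $\jmp>0$. The free points with positive jump thus form the wave envelope of \cite[Theorem 5.3]{ADL22}, and $D$ is the set of discontinuities on the obstacle.

\subsection{Perturbations and Collisions}
An {\bf $\varepsilon$--perturbation} of $f$ is a system $f'$ satisfying Assumption \ref{ass:standing}, with a control set of the form $U\times U'$, such that
\[
 |f'(x,u,w)-f(x,u)|\le\varepsilon\qquad\text{for all }x,u,w.
\]
In particular, its velocity sets are within Hausdorff distance $\varepsilon$ of those of $f$. An obstacle $O'$ is {\bf $\varepsilon$--close} to $O$ if $|\dist(\cdot,O')-\dist(\cdot,O)|\le\varepsilon$ on $B_{1/\varepsilon}(0)$. Limits of obstacles are understood in this sense.

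\begin{definition}\label{def:persist}
The discontinuities of clearance are
\begin{enumerate}
\item {\bf persistent} if there is $\varepsilon>0$ such that, for every $\varepsilon$--perturbation $f'$ and every obstacle $O'$ that is $\varepsilon$--close to $O$, some $x\in B_{1/\varepsilon}(0)\setminus O'$ has $\jmp'(x)>\varepsilon$;
\item {\bf removable} if, for every open $N\supset O$, there is an obstacle $O'$ with $O\subset O'\subset N$ whose clearance for the same system $f$ is regular on $\RR^n\setminus O$.
\end{enumerate}
\end{definition}

These two properties exclude each other. To decide between them, we define for each open $N\supset O$ the capture set
\[
 \Capt(N):=\{x:\text{some trajectory from $x$ reaches $O$ without leaving $N$}\}.
\]

\begin{definition}\label{def:glancing}
A {\bf collision} is a trajectory $\pi:[0,\tau]\to\RR^n$, with $\tau>0$, such that $\pi(t)$ is free for $t<\tau$ and $\pi(\tau)\in O$. We call $\pi(\tau)$ its {\bf contact point}. The collision is {\bf glancing} if $\pi(\tau)\notin\Viab(O)$ and
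\[
 \pi(0)\notin\Int\Capt(N)\qquad\text{for some open }N\supset O\cup\pi([0,\tau]).
\]
\end{definition}

\begin{lemma}\label{lem:capture}
Let $N\supset O$ be open.
\begin{enumerate}
\item We have $O\setminus D\subset\Int\Capt(N)$.
\item If a trajectory in $N$ ends in $\Int\Capt(N)$, then it starts in $\Int\Capt(N)$.
\item Suppose there is no glancing collision. If a collision lies in $N$ and does not start in $\Int\Capt(N)$, then some trajectory from its contact point stays in $D$ forever.
\end{enumerate}
\end{lemma}

\begin{proof}
Points near $z\in O\setminus D$ have small clearance, so their optimal trajectories stay in a small ball about $z$. This gives (a). For (b), apply the control of the given trajectory at nearby initial points.

In (c), the collision is not glancing, so some trajectory from its contact point stays in $O$ forever. By (a) and (b), that trajectory cannot meet $O\setminus D$.
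\end{proof}

\section{Consequences of a Glancing Collision}\label{sec:glancing}

If all jumps are small, then a path in free space with one end about to hit the obstacle can be kept in that condition until its other end is also about to hit. The next lemma makes this precise.

\begin{lemma}\label{lem:push}
Let $\eta,H>0$, and let $\Gamma$ be a path in free space from a point of clearance at most $\eta$ to a point $q$. Suppose that $\jmp<\eta$ at every free point reachable from $\Gamma$ in time at most $H$. Then there are a control $u$ and an integer $m\ge0$, with $m\eta<H+\eta$, such that
\begin{enumerate}
\item $\Phi^u_{i\eta}(\Gamma)$ contains a point of clearance at most $\eta$ for $i=0,\dots,m$, and
\item either $m\eta\ge H$ or $\clr(\Phi^u_{m\eta}(q))\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct by induction the control on $[0,i\eta]$, together with a path $\gamma_i:[0,1]\to\Phi^u_{i\eta}(\Gamma)\setminus O$ such that
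\[
 \clr(\gamma_i(0))\le\eta\qquad\text{and}\qquad\gamma_i(1)=\Phi^u_{i\eta}(q).
\]
The path $\gamma_0$ is $\Gamma$. We stop with $m=i$ as soon as (b) holds.

Suppose that we have not stopped, so that $\clr(\gamma_i(1))>\eta$. By lower semicontinuity there is a last parameter $s<1$ with $\clr(\gamma_i(s))\le\eta$. The jump at $\gamma_i(s)$ is less than $\eta$, so $\clr(\gamma_i(s'))<2\eta$ for some $s'\in(s,1)$. Extend $u$ for time $\eta$ by an optimal control for $\gamma_i(s')$, and let $\gamma_{i+1}$ be the image of $\gamma_i|_{[s',1]}$ under this piece of the flow.

Every point of $\gamma_i|_{[s',1]}$ has clearance greater than $\eta$, so $\gamma_{i+1}$ lies in free space. Its initial point has clearance $\clr(\gamma_i(s'))-\eta<\eta$. This completes the induction.
\end{proof}

\begin{theorem}\label{thm:persist}
Let $O$ be any obstacle. If there is a glancing collision, then the discontinuities of clearance are persistent.
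\end{theorem}

\begin{proof}
Let $\pi:[0,\tau]\to N$ be a glancing collision, with $N$ as in Definition \ref{def:glancing} and contact point $y$. Suppose the conclusion fails. Then for each $k$ there are a $1/k$--perturbation $f_k$, and an obstacle $O_k$ that is $1/k$--close to $O$, such that $\jmp_k\le1/k$ on $B_k(0)\setminus O_k$. We will show that $y\in\Viab(O)$, which is a contradiction.

Fix $H>0$. Choose a closed ball $K$ containing the unit neighborhood of every trajectory of $f$ that starts in $B_1(y)$ and has duration at most $H+2$. Let $L$ be a Lipschitz constant for $f$ on $K$, and let $M$ bound $|f|+1$ there. By Gronwall's inequality, there are $\varepsilon_k\to0$ such that, for large $k$, every trajectory of $f_k$ from $B_1(y)$ stays within $\varepsilon_k$, up to time $H+2$, of the trajectory of $f$ with the same initial point and the same $U$--component of the control. In particular it stays in $K$.

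Fix a small $\eta\in(0,1/2)$, and choose $p=\pi(s)$ with $0<\tau-s<\eta$ and $|p-y|<\eta$. By Lemma \ref{lem:capture}(b), we have $p\notin\Int\Capt(N)$. Since $p$ is free, there is $q\notin\Capt(N)$ such that the segment $[p,q]$ lies in free space and has length less than $\eta$.

\medskip
\noindent{\bf Claim:} With $C:=e^{L(H+1)}+2M+1$, some trajectory of $f$ from $q$ stays in $K$ and within $C\eta$ of $O$, and either ends in $O$ or has duration at least $H$.

\smallskip\noindent
Choose $y_k\in O_k$ with $y_k\to y$. Run $f_k$ backward from $y_k$ with the control of $\pi|_{[s,\tau]}$ and any constant extra control. This gives points $p_k\to p$ with $\clr_k(p_k)<\eta$. For large $k$, the segment $\Gamma_k=[p_k,q]$ lies in $B_1(y)\setminus O_k$ and has length less than $\eta$, and $\jmp_k<\eta$ on $K\setminus O_k$. We may therefore apply Lemma \ref{lem:push} to $f_k$, $O_k$ and $\Gamma_k$.

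At each time $i\eta$ with $i\le m$, the image of $\Gamma_k$ has diameter at most $e^{L(H+1)}\eta+2\varepsilon_k$ and contains a point within $M\eta$ of $O_k$. For large $k$, the trajectory of $q$ thus stays within $C\eta$ of $O_k$ up to time $m\eta$. If $m\eta<H$, we prolong it to $O_k$ by an optimal trajectory. This takes time at most $\eta$ and preserves the bound on the distance. The Claim follows on letting $k\to\infty$ along a subsequence.

\medskip
For small $\eta$, the compact set $\{x\in K:\dist(x,O)\le C\eta\}$ lies in $N$. As $q\notin\Capt(N)$, the trajectory in the Claim cannot end in $O$, so its duration is at least $H$. Letting $\eta\to0$, we obtain a trajectory from $y$ that stays in $O$ for time $H$. Since $H$ was arbitrary, $y\in\Viab(O)$.
\end{proof}

\section{Removal of Discontinuities}\label{sec:removal}

\subsection{Enlarging an Obstacle by Tubes}
All of our enlargements come from one construction. In its statement, $A$ is the set on which discontinuities are tolerated. It will be either the original obstacle or the empty set.

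\begin{proposition}\label{prop:tubes}
Let $A\subset W$ be closed sets, with $W$ nonempty. Suppose that
\begin{enumerate}[label={\rm(\roman*)}]
\item a trajectory starting outside $A$ can reach $A$ only after meeting $W\setminus A$, and
\item for every open $N'\supset W$, the points that can be steered into $W\setminus A$ without leaving $N'$ form a neighborhood of $W\setminus A$.
\end{enumerate}
Then for every open $N\supset W$ there is an obstacle $O'$, with $W\subset O'\subset N$, whose clearance is regular on $\RR^n\setminus A$.
\end{proposition}

\begin{proof}
Write $W\setminus A$ as a union of compact sets $K_1,K_2,\dots$, and put
\[
 N_i:=\{x\in N:\dist(x,W)<1/i\}.
\]
By (ii), there is a bounded open set $G_i\supset K_i$ such that every point of $\overline{G_i}$ can be steered into $W\setminus A$ within $N_i$. Let $G:=\bigcup_iG_i$.

Fix $p\in\overline{G_i}$. Since $G$ is open and contains $W\setminus A$, there is a trajectory $\pi:[0,\tau]\to N_i$ from $p$, with control $u$, such that $\tau>0$ and $\pi(\tau)\in G$. Let $L$ be a Lipschitz constant for $f$ on the unit neighborhood of this trajectory. Define the compact tube
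\[
 \Tube:=\bigcup_{0\le t\le\tau}\overline{B_{r(t)}(\pi(t))},\qquad r(t):=r_0e^{(L+1)t}.
\]
We take $s_0\in(0,\tau)$ and $r_0>0$ so small that $r(\tau)<1$, that $\Tube\subset N_i$, and that the balls with $t\ge\tau-s_0$ lie in $G$.

The tube is a neighborhood of $p$, so finitely many such tubes cover $\overline{G_i}$. Let $O'$ be the union of $W$ and of these finite families for all $i$. Then $W\cup G\subset O'\subset N$. The tubes are locally finite outside $W$, because those of the $i$th family lie in $N_i$. Hence $O'$ is closed.

\medskip
\noindent{\bf Claim:} Each $y\in O'\setminus A$ has a neighborhood on which $\clr'\le C\dist(\cdot,O')$ for some constant $C$.

\smallskip\noindent
If $y\in W$, then $y\in G$ and $\clr'$ vanishes near $y$. Otherwise $O'$ agrees near $y$ with a finite union of tubes. It is then enough to show, for each tube, that $\clr'(x)\le h/r_0$ whenever $h:=\dist(x,\Tube)$ is small.

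Choose $t$ with $|x-\pi(t)|\le r(t)+h$. If $t\ge\tau-s_0$ and $h$ is small, then $x\in G$. If $t<\tau-s_0$, apply the control $u(t+\cdot)$ at $x$ for time $s:=h/r_0\le s_0$. The resulting distance from $\pi(t+s)$ is at most
\[
 (r(t)+h)e^{Ls}\le r(t)(1+s)e^{Ls}\le r(t+s).
\]
The state is then in $\Tube$, which proves the Claim.

\medskip
Let $x\notin A$ have finite clearance $\clr'(x)$. By (i), an optimal trajectory from $x$ ends in $O'\setminus A$. Applying its control at a nearby point $x'$ and using the Claim, we obtain
\begin{equation}\label{eqn:upper}
 \clr'(x')\le\clr'(x)+C'|x'-x|.
\end{equation}
Together with lower semicontinuity, this shows that $\clr'$ is continuous on $\RR^n\setminus A$.

Finally, let $B$ be a closed ball, disjoint from $A$, on which $\clr'$ is finite. By continuity, a limit of optimal trajectories from $B$ is optimal. Their endpoints therefore form a compact subset of $O'\setminus A$, and the Claim holds with a single constant on a neighborhood of this subset. So \eqref{eqn:upper} holds with a single constant for all sufficiently close $x,x'\in B$, and $\clr'$ is Lipschitz on $B$.
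\end{proof}

The passage from the Claim to Lipschitz continuity is the usual one for targets satisfying the Petrov condition \cite{V97,WZ98}. Our first application needs no hypothesis beyond a bound on the jumps.

\begin{theorem}\label{thm:small}
Let $O$ be any obstacle, and suppose that $\sup_{x\notin O}\jmp(x)<\rho<\infty$. Then every open set containing $\{\clr\le\rho\}$ contains an obstacle $O'\supset O$ whose clearance is regular on $\RR^n\setminus O$.
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:tubes} with $A=O$ and $W=\{\clr\le\rho\}$. Condition (i) holds because clearance tends to zero along a collision.

For (ii), let $x\in W\setminus O$. An optimal trajectory from $x$ lies in $W$. Shortly before contact it passes through a free point $x_1$ with $\clr(x_1)+\jmp(x_1)<\rho$, and such a point is interior to $W\setminus O$. The same control therefore steers all points near $x$ into $W\setminus O$, within any given neighborhood of $W$.
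\end{proof}

\subsection{Arbitrary Closed Obstacles}
To remove large jumps without changing the dynamics, we use the following non--trapping hypothesis.

\begin{itemize}[leftmargin=4em]
\item[{\bf(NT)}] No trajectory stays in $D$ for all $t\ge0$.
\end{itemize}

This holds, for example, if $\partial O$ is compact and $h_F(\cdot,\xi)>0$ on $\partial O$ for some $\xi$. It allows trajectories to stay on $\partial O$ forever, as long as each of them meets a point of continuity of clearance. Any point from which $\Int O$ can be reached in arbitrarily short time is such a point.

\begin{theorem}\label{thm:closed}
For an obstacle satisfying {\bf(NT)}, the following are equivalent.
\begin{enumerate}
\item There is no glancing collision.
\item The discontinuities of clearance are removable.
\item The discontinuities of clearance are not persistent.
\end{enumerate}
\end{theorem}

\begin{proof}
The definitions show that (b) implies (c), and (c) implies (a) by Theorem \ref{thm:persist}. Assume (a), and let $N\supset O$ be open. Choose a closed set $N_0\subset N$ with $O\subset\Int N_0$. Let $W$ be the set of points that can be steered to $O$ in time at most $1$ without leaving $N_0$. This set is closed by Proposition \ref{prop:standard}(b), and $O\subset W\subset N$. We check the conditions of Proposition \ref{prop:tubes} with $A=O$.

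A sufficiently short final piece of any collision lies in $W$, which gives (i). For (ii), let $N'\supset W$ be open and let $x\in W\setminus O$. There is a collision from $x$ that lies in $W$. By Lemma \ref{lem:capture}(c) and {\bf(NT)}, we have $x\in\Int\Capt(N')$. So all points near $x$ are free and can be steered to $O$ within $N'$. By (i), they meet $W\setminus O$ on the way.
\end{proof}

The same construction applies when continuity is required on the obstacle as well. Recall that $O$ is viable if and only if $h_F(y,\zeta)\le0$ for every $y\in O$ and every proximal normal $\zeta$ to $O$ at $y$ \cite[Chapter 4]{CLSW98}. This is the non--strict form of the Petrov condition.

\begin{theorem}\label{thm:viable}
For an obstacle satisfying {\bf(NT)}, the following are equivalent.
\begin{enumerate}
\item The set $O$ is viable.
\item Every open $N\supset O$ contains an obstacle $O'\supset O$ whose clearance is regular on $\RR^n$.
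\item The set $O$ is a limit of obstacles whose clearance is continuous on $\RR^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). By {\bf(NT)}, each point of $O$ can be steered within $O$ to $O\setminus D$. Lemma \ref{lem:capture} gives $O\subset\Int\Capt(N')$ for every open $N'\supset O$. Proposition \ref{prop:tubes}, with $W=O$ and $A=\emptyset$, now yields (b). Clearly (b) implies (c).

Let $O_k\to O$ be as in (c), and put $W_k:=\{\clr_k\le1/k\}$. This closed set is a neighborhood of $O_k$. From any point of $W_k$, we can follow an optimal trajectory to $O_k$ and then go on for a positive time, all within $W_k$. So $W_k$ is viable, by Proposition \ref{prop:standard}(d). Given $y\in O$, choose $y_k\in O_k$ with $y_k\to y$, and trajectories from $y_k$ that stay in $W_k$ forever. On bounded time intervals their distance from $O_k$ tends to zero uniformly. A subsequence converges to a trajectory from $y$ that stays in $O$, which proves (a).
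\end{proof}

Isolated obstacle points with positive minimal Hamiltonian generate discontinuities \cite[Example 5.14]{ADL22}. Combining removal with persistence extends this to compact pieces of any shape, and shows that the phenomenon is stable.

\begin{corollary}\label{cor:bounded}
Let $n\ge2$, and let $K\subset O$ be a nonempty compact set such that $O\setminus K$ is closed. If $h_F(\cdot,\xi)>0$ on $K$ for some vector $\xi$, then the discontinuities of clearance are persistent.
\end{corollary}

\begin{proof}
Choose a smooth function $\chi:\RR^n\to[0,1]$ that equals $1$ near $K$ and has compact support in $\{h_F(\cdot,\xi)>0\}$. The system $\tilde f:=\chi f+(1-\chi)\xi$ satisfies $\langle\tilde f,\xi\rangle\ge c$ everywhere, for some $c>0$. For this system, the obstacle $K$ satisfies {\bf(NT)}.

Suppose that $\tilde f$ has no glancing collision with $K$. Theorem \ref{thm:closed} then gives a compact $O'\supset K$ whose clearance for $\tilde f$ is continuous outside $K$. The set $Z:=\{\clr'<\infty\}$ is closed, by lower semicontinuity and the bound
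\[
 \clr'(x)\le c^{-1}\max_{y\in O'}\langle y-x,\xi\rangle\qquad\text{for }x\in Z.
\]
By continuity, $Z$ is also relatively open in the exterior of a ball containing $O'$, and this exterior is connected. But the exterior contains points of $Z$, on backward trajectories from $O'$. It also contains points outside $Z$, where $\langle x,\xi\rangle$ is large. This is a contradiction.

So $\tilde f$ has a glancing collision with $K$, with an associated open set $N$. Choose disjoint open sets $N_1\supset K$ and $N_2\supset O\setminus K$, with $N_1\subset N\cap\{\chi=1\}$. Trajectories in $N_1\cup N_2$ that start in $N_1$ remain in $N_1$, where $\tilde f=f$. By Lemma \ref{lem:capture}(b), a short final piece of the collision is therefore glancing for $f$ and $O$, with the open set $N_1\cup N_2$. Theorem \ref{thm:persist} completes the proof.
\end{proof}

\section{Obstacles with Lipschitz Boundary}\label{sec:lip}

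In this section, apart from the final remark and examples, $O$ has {\bf compact Lipschitz boundary}. This means that $\partial O$ is compact and that, near each boundary point, $O$ is the region below the graph of a Lipschitz function in suitable orthonormal coordinates. For these obstacles, the absence of glancing collisions can be expressed without capture sets.

\begin{definition}
A collision {\bf can be continued} if some trajectory from its contact point stays in $O$ until it reaches $\Int O$, or stays in $O$ forever.
\end{definition}

\subsection{Sliding Along the Boundary}
We first fix a collar of $\partial O$. The vectors that can serve as the upward direction of a graph at $b\in\partial O$ form an open convex cone \cite{R79}, and each of them serves at nearby boundary points too. A partition of unity gives a smooth, compactly supported field $\nu$ such that $\nu(b)$ lies in this cone for every $b\in\partial O$. Let $g_s$ be its flow.

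Near $b$, the height above the graph with upward direction $\nu(b)$ is a Lipschitz function that increases at a positive rate along $\nu$. So the orbits of $\nu$ near $\partial O$ cross it from inside to outside, at a time that is locally Lipschitz in the initial point. For small $s_1>0$, the set $Q:=\{g_s(b):b\in\partial O,\ |s|<s_1\}$ is thus a bounded open neighborhood of $\partial O$, on which
\[
 \varphi(g_s(b)):=s\qquad\text{and}\qquad P(g_s(b)):=b
\]
define Lipschitz maps, with $O\cap Q=\{\varphi\le0\}$. Let $\Lambda\ge1$ be a Lipschitz constant for $\varphi$, and let $M\ge1$ bound $|f|$ on $Q$.

We shall use the {\bf reflected system}
\begin{equation}\label{eqn:reflected}
 \dot\sigma=f(\sigma,u)+\lambda\nu(\sigma),\qquad u\in U,\quad 0\le\lambda\le\Lambda M.
\end{equation}
It satisfies Assumption \ref{ass:standing}. Its trajectories in $\partial O$ describe a state that presses against the obstacle and is held back by an oblique reaction, as in the Skorokhod problem \cite{LS84}.

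\begin{proposition}\label{prop:slide}
The following are equivalent.
\begin{enumerate}
\item Every collision can be continued.
\item There is no glancing collision.
\item From every contact point, some trajectory of \eqref{eqn:reflected} stays in $\partial O$ forever.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\Int O\subset O\setminus D$, parts (a) and (b) of Lemma \ref{lem:capture} show that (a) implies (b).

Assume (c). Let $\sigma$ be such a trajectory, with controls $u$ and $\lambda$, and put $\ell(t):=\int_0^t\lambda$. If $\ell\equiv0$, then $\sigma$ is a trajectory of $f$ that stays in $O$ forever. Otherwise, let $t_0$ be the last zero of $\ell$, and let $\pi$ be the trajectory of $f$ from $\sigma(0)$ with control $u$. Then $\pi=\sigma$ up to time $t_0$. As $t\searrow t_0$, Gronwall's inequality gives
\[
 \pi(t)=\sigma(t)-\ell(t)\nu(\sigma(t))+o(\ell(t))=g_{-\ell(t)}(\sigma(t))+o(\ell(t)).
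\]
Hence $\varphi(\pi(t))=-\ell(t)+o(\ell(t))<0$, and $\pi$ enters $\Int O$ immediately after $t_0$. This proves (a).

Now assume (b). Define
\[
 N_\delta:=\{\dist(\cdot,O)<\delta\},\qquad S_\delta:=\Capt(N_\delta)\setminus O,\qquad V:=\bigcap_{\delta>0}\overline{S_\delta}.
\]
The sets $S_\delta$ shrink as $\delta$ decreases, and $V$ is a closed subset of $\partial O$ that contains all contact points.

\medskip
\noindent{\bf Claim:} From each $z\in V\setminus\Viab(\partial O)$, some trajectory of \eqref{eqn:reflected} stays in $V$ for a positive time. Here $\Viab$ refers to the system $f$.

\smallskip\noindent
Choose a ball $B_R(z)\subset Q$ disjoint from $\Viab(\partial O)$. Let $\delta$ be small and put $\eta:=\delta/(2M)$. We first show that each $w\in S_\delta\cap B_{R/2}(z)$ can be lifted to a point
\begin{equation}\label{eqn:lift}
 w'=g_s(w)\in S_\delta,\qquad 0\le s\le\Lambda\delta,\qquad\text{with}\qquad\clr(w')>\eta.
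\end{equation}
If $\clr(w)>\eta$, take $s=0$. Otherwise consider the arc $g_s(w)$, $0\le s\le\Lambda\delta$, which is free. At its upper end $\varphi>\Lambda\delta$, so the distance to $O$ exceeds $\delta$ and the clearance exceeds $\eta$. Let $w_1$ be the last point of the arc with clearance at most $\eta$. An optimal trajectory from $w_1$ is a collision in $N_\delta$ with contact point in $B_R(z)$. Since $D\subset\partial O$, Lemma \ref{lem:capture}(c) gives $w_1\in\Int\Capt(N_\delta)$. A point of the arc slightly beyond $w_1$ satisfies \eqref{eqn:lift}.

Start from a point of $S_\delta$ within $\delta$ of $z$, and alternate two operations. First make the instantaneous lift \eqref{eqn:lift}. Then follow, for time $\eta$, a control that steers $w'$ to $O$ within $N_\delta$. Since $\clr(w')>\eta$, this motion stays in $S_\delta$. We obtain a piecewise continuous curve $x_\delta$ in $S_\delta$, with a control $u_\delta$. Let $\ell_\delta(t)$ be the sum of the lift parameters $s$ used up to time $t$.

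Along this curve $0<\varphi<\Lambda\delta$. A lift raises $\varphi$ by exactly $s$, and between lifts $\varphi$ falls at a rate of at most $\Lambda M$. Therefore
\begin{equation}\label{eqn:liftbound}
 0\le\ell_\delta(t')-\ell_\delta(t)\le\Lambda\delta+\Lambda M(t'-t)\qquad\text{for }t\le t',
\end{equation}
and $|x_\delta(t')-x_\delta(t)|\le C(\delta+t'-t)$ with $C$ independent of $\delta$. The construction thus remains in $B_{R/2}(z)$ up to a time $\tau_0>0$ independent of $\delta$. Up to that time,
\[
 \Big|\,x_\delta(t)-z-\int_0^tf(x_\delta,u_\delta)\,dt'-\int_{[0,t]}\nu(x_\delta)\,d\ell_\delta\,\Big|\le C'\delta.
\]
Along a sequence $\delta\to0$, the functions $x_\delta$ and $\ell_\delta$ converge uniformly to Lipschitz functions $\sigma$ and $\ell$, and $f(x_\delta,u_\delta)$ converges weakly to a function $v$. Convexity gives $v(t)\in F(\sigma(t))$ almost everywhere, and \eqref{eqn:liftbound} gives $0\le\dot\ell\le\Lambda M$. Since $\dot\sigma=v+\dot\ell\,\nu(\sigma)$, a measurable selection of controls makes $\sigma$ a trajectory of \eqref{eqn:reflected}. It starts at $z$ and lies in $V$, which proves the Claim.

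\medskip
Let $y$ be a contact point. If some reflected trajectory from $y$ stays in $V$ forever, we are done. Otherwise there is a longest reflected trajectory from $y$ in $V$. By the Claim it ends in $\Viab(\partial O)$, and we continue it forever with $\lambda=0$. This proves (c).
\end{proof}

\subsection{A Necessary and Sufficient Condition for Persistence}
We can now dispense with {\bf(NT)} at the price of a small change in the dynamics. The perturbation pushes inward where perpetual sliding is possible and outward elsewhere. A weak additional control carries the state across the thin layer between these two regions.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption \ref{ass:standing}, and let $O$ have compact Lipschitz boundary. The discontinuities of clearance are persistent if and only if some collision cannot be continued.

If every collision can be continued, then for every $\varepsilon>0$ and every open $N\supset O$ there are an $\varepsilon$--perturbation $f'$ and an obstacle $O'$, with $O\subset O'\subset N$, whose clearance is regular on $\RR^n\setminus O$. If in addition {\bf(NT)} holds, one may take $f'=f$.
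\end{theorem}

\begin{proof}
If some collision cannot be continued, persistence follows from Proposition \ref{prop:slide} and Theorem \ref{thm:persist}. Suppose from now on that every collision can be continued. The assertion under {\bf(NT)} follows from Proposition \ref{prop:slide} and Theorem \ref{thm:closed}. It remains to construct $f'$ and $O'$ in general, which also rules out persistence.

Let $Z\subset\partial O$ be the closed set of points from which some trajectory of \eqref{eqn:reflected} stays in $\partial O$ forever. Any such trajectory stays in $Z$. By Proposition \ref{prop:slide}, the set $Z$ contains all contact points for $f$. If $Z$ is empty, then $\clr\equiv\infty$ on free space and there is nothing to prove.

Put $c:=1/(2\Lambda)$, and fix $\kappa\in(0,1)$ with $\kappa(c+\max|\nu|)\le\varepsilon$. Let $\tau>0$ be small, and put $r:=c\kappa\tau/3$. Choose a Lipschitz function $\theta:\RR^n\to[-1,1]$ such that, for $x\in Q$,
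\[
 \theta(x)=-1\ \text{ if }\dist(P(x),Z)\le r,\qquad\theta(x)=1\ \text{ if }\dist(P(x),Z)\ge2r.
\]
Define
\[
 f'(x,u,w):=f(x,u)+\kappa\theta(x)\nu(x)+c\kappa w,\qquad w\in\RR^n,\ |w|\le1.
\]
This is an $\varepsilon$--perturbation of $f$. For the rest of the proof, $\clr'$ and $\jmp'$ refer to the system $f'$ and the original obstacle $O$.

\medskip
\noindent{\bf Claim 1:} Every contact point for $f'$ lies within $2r$ of $Z$.

\smallskip\noindent
Suppose that a collision for $f'$ ends at a point $y$ with $\dist(y,Z)>2r$. Then $\theta=1$ near $y$, and no point near $y$ is a contact point for $f$. Consider the final piece of the collision, of small duration $s$. Run $f$ from the initial point of this piece with the same control $u$, and let $y_s$ be the endpoint. This trajectory of $f$ starts in free space and stays near $y$, so it remains free and $\varphi(y_s)>0$.

Comparing the two equations gives $|y-g_{\kappa s}(y_s)|\le c\kappa s+Cs^2$. Hence
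\[
 \varphi(y)\ge\varphi(y_s)+\kappa s-\Lambda(c\kappa s+Cs^2)>\tfrac12\kappa s-\Lambda Cs^2.
\]
The right side is positive for small $s$, whereas $\varphi(y)=0$. This proves Claim 1.

\medskip
\noindent{\bf Claim 2:} If $\tau$ is small enough, then $\clr'(x)\le3\tau$ whenever $\dist(x,Z)\le3r$.

\smallskip\noindent
Choose $z\in Z$ with $|x-z|\le3r$, and a reflected trajectory $\sigma$ from $z$ that stays in $Z$, with controls $u$ and $\lambda$. Let $\pi$ be the trajectory of $f'$ from $x$ with the same $u$, with $w=(z-x)/(3r)$ on $[0,\tau]$, and with $w=0$ afterwards. The total contribution of $w$ is $c\kappa\tau(z-x)/(3r)=z-x$, which cancels the initial displacement. Set
\[
 a(t):=\int_0^t\big(\kappa\theta(\pi(t'))-\lambda(t')\big)\,dt'.
\]
Both $\pi$ and $\sigma$ stay within $C\tau$ of $z$ up to time $3\tau$. Subtracting their equations, and using the Lipschitz bounds for $f$ and $\nu$, we find that $|\pi(t)-\sigma(t)-a(t)\nu(\sigma(t))|\le C\tau^2$ on $[\tau,3\tau]$. Since $|a(t)|\le C\tau$, it follows that
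\begin{equation}\label{eqn:track}
 |\pi(t)-g_{a(t)}(\sigma(t))|\le C\tau^2\qquad\text{for }\tau\le t\le3\tau.
\end{equation}
Only the bound $|\theta|\le1$ has been used, so these constants do not depend on $\tau$.

Applying $P$ in \eqref{eqn:track} gives $\dist(P(\pi(t)),Z)\le C'\tau^2$. For small $\tau$ this is at most $r=c\kappa\tau/3$. Thus $\theta(\pi(t))=-1$ on $[\tau,3\tau]$, and since $\lambda\ge0$,
\[
 a(3\tau)\le\kappa\tau-2\kappa\tau=-\kappa\tau.
\]
Applying $\varphi$ in \eqref{eqn:track} now gives $\varphi(\pi(3\tau))\le-\kappa\tau+\Lambda C\tau^2<0$ for small $\tau$. So $\pi(3\tau)\in O$, which proves Claim 2.

\medskip
Let $x$ be a free point with $\clr'(x)<\infty$. By Claim 1, an optimal control for $x$ steers all nearby points to within $3r$ of $Z$ in time $\clr'(x)$. Claim 2 then gives $\jmp'(x)\le3\tau$.

Since $\partial O$ is compact and $|f'-f|\le\varepsilon$, the set $\{\clr'\le4\tau\}$ lies in $N$ for small $\tau$. Theorem \ref{thm:small}, applied to $f'$ with $\rho=4\tau$, provides the required obstacle $O'$.
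\end{proof}

\begin{remark}
We do not assert that $O'$ has Lipschitz boundary. For general closed obstacles, our results leave open the case in which {\bf(NT)} fails and there is no glancing collision. The continuation criterion of Theorem \ref{thm:main} does not extend to all closed obstacles. For $\dot x=x$ in the plane, with $O$ the unit circle, no collision can be continued, and yet clearance is regular on free space.
\end{remark}

\begin{ex}
The first three examples use systems from \cite{ADL22}. The last shows why Theorem \ref{thm:main} has to allow a change of the dynamics.

\begin{enumerate}[leftmargin=2em]
\item {\bf(Galaga: Sharp Corner)} Let $\dot x_1=u\in[-1,1]$ and $\dot x_2=1$, and take the free space of \cite[Example 4.3]{ADL22},
\[
 \big((-1,2)\times(-\infty,0]\big)\cup\big((-5,2)\times(0,\infty)\big).
\]
For small $s>0$, the control $u=-1$ gives a collision from $(-1+s,-s)$ to the corner $(-1,0)$. No trajectory from the corner stays in $O$. For small $h>0$, all trajectories from $(-1+s+h,-s)$ satisfy $x_1+x_2\ge-1+h$. They reach the level $x_2=1/2$ without meeting $O$, and are then outside $N=\{\dist(\cdot,O)<1/4\}$. So the collision is glancing, and the discontinuities are persistent.

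\medskip
\item {\bf(Galaga: Diagonal Wall)} For the same system, let
\[
 O:=\{x:x_1\le-1-\min(1,\max(0,x_2))\}.
\]
For $s,h>0$, the clearance is $s$ at $(-1+s,-s)$ and $1+s+h$ at $(-1+s+h,-s)$. So the corner $(-1,0)$ is again an envelope generator in the sense of \cite{ADL22}, with a jump of height $1$. However, $O$ is viable, using $u=-1$. Hypothesis {\bf(NT)} holds because $D$ lies in the bounded diagonal part of the wall. By Theorem \ref{thm:viable}, an arbitrarily small enlargement removes every discontinuity.

\medskip
\item {\bf(Dubins Car)} Let $\dot x=(\cos x_3,\sin x_3,u)$ with $|u|\le1$, and let $O=K\times\RR$ for a closed set $K\subset\RR^2$. Suppose that, near one of its points, $K$ lies in a closed disc of radius less than $1$ whose boundary passes through that point. Every convex corner of a polygon has this property. After a rigid motion, the point is the origin and $K$ lies locally in $\{x_2\le-kx_1^2/2\}$ for some $k>1$.

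Consider a short collision that reaches the origin along the arc $x_2=\sqrt{1-x_1^2}-1$, with $x_1$ increasing. While $\cos x_3>0$, every trajectory satisfies $d(\sin x_3)/dx_1\ge-1$, and equality holds on this arc. Hence trajectories from the contact point stay on or above the arc, and leave $O$ at once. Trajectories from small upward translates of the initial point stay strictly above the arc. Without meeting $O$, they reach a fixed small value $x_1=a>0$, at a distance from $O$ that is bounded below independently of the translation and of the length of the collision. A sufficiently short collision is therefore glancing, and the discontinuities are persistent.

\medskip
\item {\bf(A Trapped Trajectory)} Let $\dot x=(-x_1,\sin x_2)$ and $O=[-1,1]\times[-4,0]$. The rectangle is forward invariant, so every collision can be continued. The collision from $(2,0)$ continues forever along the top side, which lies in $D$. Thus {\bf(NT)} fails.

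Suppose that some obstacle $O'$ with $O\subset O'\subset\{\dist(\cdot,O)<1/2\}$ had continuous clearance on its free space. For $s\in(0,1]$, the coordinate $x_2$ increases to $\pi$ along the trajectory from $(2,s)$, and $O'$ can be met only while $x_2<1/2$. The set of $s\in(0,1]$ with $\clr'(2,s)<\infty$ is therefore relatively closed, and by continuity it is relatively open. It contains all small $s$, since $\clr'(2,0)<\infty$, but it does not contain $1$. This is impossible. So these discontinuities are not removable in the sense of Definition \ref{def:persist}, although by Theorem \ref{thm:main} they are not persistent. In particular, {\bf(NT)} cannot be omitted from Theorem \ref{thm:closed} or Theorem \ref{thm:viable}.
\end{enumerate}
\end{ex}

\end{document}
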